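\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Ps}{\Psi_{\mathrm{s}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Neural Multivariate Regression: The Multi-Task Advantage\\ Beyond the Unconstrained Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Unconstrained Feature Model (UFM), one multi-task regression model has training mean-squared error (MSE) no larger than that of separate single-task models, provided it is not regularized more strongly. This paper strengthens that theorem of Andriopoulos et al.\ by answering two questions: (1) What happens when the multi-task model is regularized more strongly? (2) Does the comparison hold for actual networks trained with weight decay? For the first, we give the exact break-even point in the UFM. For the second, we study wide two-layer ReLU networks fitting $n$ noisy tasks on $M$ Gaussian inputs in dimension $D$, with $D\ll M\ll D^2$ and $n\ll M$. The multi-task MSE is asymptotically at most the UFM formula evaluated at an explicit, smaller regularization constant, with equality when $n\ll D$ or $n\gg D$. Under weak and equal regularization the UFM predicts a tie. For the networks, the ratio of multi-task to single-task MSE is at most $1/(1+\kappa n/D)+o(1)$, where $\kappa\approx0.398$, even if the tasks are independent. The ratio tends to one if and only if $n=o(D)$.
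\end{abstract}

\section{Introduction}

Neural networks in control and robotics often predict several real targets from one input. One can train a single network with $n$ outputs, or $n$ networks with one output each. It is hard to say which choice fits the data better, because the minimizers of a regularized network loss rarely have an explicit description.

The Unconstrained Feature Model (UFM) \cite{fang,mixon} avoids this difficulty. It treats the last-layer features as free variables and penalizes them in place of the hidden weights. Andriopoulos, Basnet, Guevara, Guo and Ross \cite[Theorem 4.2]{source} used it to compare a multi-task model with regularization constant $c$ to single-task models with constant $\tilde c$. They proved that the multi-task training MSE is never the larger one if $c\le\tilde c$, and left the case $c>\tilde c$ open.

Their theorem concerns a surrogate loss in which the inputs play no role. It also gives an exact tie whenever $c=\tilde c$ is small, although in their experiments the multi-task network wins at every weight decay tested. We therefore ask:
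\begin{enumerate}
\item \textbf{Stronger multi-task regularization:} How large can $c$ be before the multi-task model loses?
\item \textbf{Networks with weight decay:} Does the comparison hold for the loss that is actually trained, and can sharing a hidden layer help where the UFM predicts a tie?
\end{enumerate}

Our answers are as follows.
\begin{itemize}
\item In the UFM, the comparison changes sign at an explicit value $c^*\ge\tilde c$. This decides every pair $(c,\tilde c)$. For $c\le\tilde c$, the inequality also holds task by task (Theorem~\ref{thm:ufm}).
\item For two-layer ReLU networks fitting noisy targets on Gaussian inputs, we prove the comparison asymptotically without assuming unconstrained features. It holds for $c$ up to $c^*+(\kappa/D)\,\MSE(\text{n-single})$. In the weak-regularization range where the UFM predicts a tie, sharing divides the error by at least $1+\kappa n/D$ (Theorems~\ref{thm:closed} and~\ref{thm:main}).
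\end{itemize}

\section{Related work}

The closest work is \cite{source}, whose closed-form training error comes from the UFM solutions in \cite{nrc,zhou}. Rangamani and Unal \cite{deepnrc} study regression collapse in earlier layers. S\'uken\'ik, Lampert and Mondelli \cite{sukenik} justify the UFM for classification with very deep regularized ResNets and transformers. Here the depth is fixed and the dimension grows.

Weight decay in a wide two-layer ReLU network is equivalent to a convex penalty \cite{bach}. Shenouda et al.\ \cite{shenouda} developed the multi-output version and showed that it promotes neuron sharing. Nakhleh, Shenouda and Nowak \cite{nakhleh} related training on many tasks to kernel regression, which agrees qualitatively with our case $n\gg D$. Bubeck et al.\ \cite{bubeck} bounded the weights needed for memorization. Erba et al.\ \cite{erba} found sharp asymptotics for single-output quadratic networks, and Montanari and Urbani \cite{mu} studied the fitting of noise by dynamical mean-field theory. To our knowledge, these works do not compare multi-task and single-task training MSE.

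Our proof borrows from spin glass theory. We use the ground-state formula of Chen and Sen \cite{cs} and adapt Subag's Hessian ascent \cite{subag}. Randomized Hessian ascent analyzed through free probability appears in \cite{jss}, a version for systems of random equations in \cite{ms}, and lower deviations of ground states at quadratic speed in \cite{hs}. The single-task error serves only as our baseline. The contribution is the dependence on the number of tasks, which we obtain from the covariance of the neuron that the ascent produces.

\section{From the UFM to networks with weight decay}

The training examples are $(x_j,y_j)\in\R^D\times\R^n$, $j=1,\dots,M$, and form the columns of $X$ and $Y$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A model with residual matrix $E$ (targets minus predictions) has $\MSE=\|E\|_F^2/M$. For a covariance matrix $\Sigma\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and diagonal entries $\sigma_i^2$, put
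\[
\Psi(c):=\sum_{i=1}^n\min\{\lambda_i,c\},\qquad
\Ps(\tilde c):=\sum_{i=1}^n\min\{\sigma_i^2,\tilde c\}.
\]

\textbf{The UFM.} With feature dimension at least $n$, the UFM minimizes
\[
\frac1{2M}\|WH+b\one^T-Y\|_F^2+\frac{\lambda_H}{2M}\|H\|_F^2+\frac{\lambda_W}{2}\|W\|_F^2 .
\]
Let $c=\lambda_H\lambda_W>0$ and let $\Sigma$ be the sample covariance of the targets. The optimal residual is the centered target matrix with its singular values clipped at $\sqrt{Mc}$ \cite{nrc,zhou}. Its covariance is the matrix function $\min\{\Sigma,c\}$. The multi-task MSE is therefore $\Psi(c)$, and the total single-task MSE is $\Ps(\tilde c)$ \cite[Theorem 3.1 and Corollary 4.1]{source}.

\textbf{The network.} Let $f(x)=W(Ux+\beta)_++b$ have $d$ hidden neurons. We use the standard parameter-regularized loss
\begin{equation}\label{eq:loss}
\cL:=\frac1{2M}\sum_{j=1}^M|f(x_j)-y_j|^2+\frac{\lambda_\theta}{2}\big(\|U\|_F^2+|\beta|^2\big)+\frac{\lambda_W}{2}\|W\|_F^2 .
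\end{equation}
With $\omega(t):=(2\pi)^{-1/2}(1-t^2)^{-1/4}$, define
\[
\gamma:=\int_0^1\omega(t)\,dt\approx0.478,\qquad
\xi:=\frac14-\frac1{2\pi},\qquad
\kappa:=\frac{\xi}{\gamma^2}\approx0.398 .
\]
For the network, the regularization constant is
\begin{equation}\label{eq:c}
c:=\frac{M\nu^2}{\gamma^2D},\qquad\text{where }\nu:=\sqrt{\lambda_\theta\lambda_W}.
\end{equation}

\textbf{Assumptions.} We let $D\to\infty$. All quantities may depend on $D$, except for a constant $B\ge1$.
\begin{itemize}
\item[(A1)] $M/D\to\infty$, $M/D^2\to0$, $n/M\to0$ and $dD/(nM)\to\infty$.
\item[(A2)] $y_j=f_0(x_j)+z_j$, where the $x_j\sim N(0,I_D)$ and $z_j\sim N(0,\Sigma)$ are all independent. The eigenvalues of $\Sigma$ lie in $[1/B,B]$.
\item[(A3)] $c\ge1/B$. Each coordinate of $f_0$ is a finite sum $b+\sum_ka_k\ip{v_k}{(x,1)}_+$ with $\sum_k|a_k||v_k|\le\Omega_0$, and $\nu\Omega_0\to0$.
\end{itemize}
The last part of (A1) says that there are many more weights than labels. Assumption (A3) admits any bounded $\Omega_0$ when $c=O(1+n/D)$. In the network results, $\Sigma$ is the covariance of the noise $Z=[z_1\cdots z_M]$. It is the target covariance when $f_0=0$. Error terms $o(\cdot)$ are meant in probability.

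\subsection{Closed-form expressions}

Define the \emph{effective constant} $\hat c\in(0,c)$ as the unique solution of
\begin{equation}\label{eq:chat}
\hat c+\frac{\kappa}{D}\,\Psi(\hat c)=c .
\end{equation}
The left side is piecewise linear and strictly increasing in $\hat c$.

\begin{theorem}\label{thm:closed}
Assume (A1)--(A3), and consider any network whose loss \eqref{eq:loss} is within $o(n)$ of the minimum.

$(i)$ We have
\begin{equation}\label{eq:sandwich}
\min\Bigg\{1,\frac{c}{\big(\sqrt{\lambda_1}+\sqrt{\kappa\tr\Sigma/D}\big)^2}\Bigg\}\tr\Sigma-o(n)
\ \le\ \MSE\ \le\ \Psi(\hat c)+o(n).
\end{equation}

$(ii)$ If $n/D\to0$ or $n/D\to\infty$, then $\MSE=\Psi(\hat c)+o(n)$.

$(iii)$ If $n/D\to0$, the residual has the form predicted by the UFM:
\[
\big\|E-\min\{I_n,\sqrt c\,\Sigma^{-1/2}\}Z\big\|_F^2=o(nM).
\]
\end{theorem}

For $\Sigma=\sigma^2I_n$ and $\rho=\kappa n/D$, the two bounds on the error per task are $\min\{\sigma^2,c/(1+\sqrt\rho)^2\}$ and $\min\{\sigma^2,c/(1+\rho)\}$. They differ by at most a factor of two.

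Equation \eqref{eq:chat} has a simple interpretation. At an optimum, no new neuron can reduce the error by more than it costs. A neuron selected for one task correlates strongly with that task's residual, which accounts for the first term. It also correlates by chance with the residuals of all the other tasks, and its output weights can use these correlations at once. This accounts for the second term, which has no counterpart in the UFM.

\section{Multi-task vs multiple single-task models}

\subsection{The break-even point in the UFM}

If $\tilde c\ge\max_i\sigma_i^2$, then $\Ps(\tilde c)=\tr\Sigma$. In that case $\Psi(c)\le\Ps(\tilde c)$ for all $c$, strictly if and only if $c<\lambda_1$, and we set $c^*:=\infty$. Otherwise, set
\[
c^*:=\max_{1\le k\le n}\frac1k\Big(\Ps(\tilde c)-\sum_{i>k}\lambda_i\Big).
\]

\begin{theorem}\label{thm:ufm}
Consider the UFM with arbitrary targets whose sample covariance is $\Sigma\succ0$.

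$(i)$ If $c^*<\infty$, then $\Psi(c)-\Ps(\tilde c)$ has the same sign as $c-c^*$, and $\tilde c\le c^*\le n\tilde c$.

$(ii)$ If $c\le\tilde c$, every individual task has multi-task MSE at most its single-task MSE.

$(iii)$ If $c=\tilde c$, the total errors are equal if and only if, after reordering the tasks, $\Sigma=\Sigma_+\oplus\Sigma_-$ with $\Sigma_+\succeq cI$ and $\Sigma_-\preceq cI$. Either block may be empty.
\end{theorem}

This elementary result settles the case left open in \cite{source}.

\subsection{The comparison for networks}

Train one multi-task network as in Theorem~\ref{thm:closed}. Also train $n$ single-output networks, one per task, with the loss \eqref{eq:loss} and a common constant $\tilde c$ defined by \eqref{eq:c}. Assume that they satisfy (A3), that their width $\tilde d$ obeys $\tilde dD/M\to\infty$, and that their total loss is within $o(n)$ of its minimum. Write $\MSE(\text{n-single})$ for the sum of their errors. The following is our main result.

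\begin{theorem}\label{thm:main}
Under these assumptions, $\MSE(\textnormal{n-single})=\Ps(\tilde c)+o(n)$. Furthermore:

$(i)$ We have
\[
\MSE(\textnormal{multi})-\MSE(\textnormal{n-single})\le\Psi(\hat c)-\Ps(\tilde c)+o(n),
\]
with equality if $n/D\to0$ or $n/D\to\infty$. The difference $\Psi(\hat c)-\Ps(\tilde c)$ is nonpositive if and only if
\begin{equation}\label{eq:range}
c\le c^*+\frac{\kappa}{D}\,\Ps(\tilde c).
\end{equation}

$(ii)$ If $c=\tilde c\le\lambda_n$, then
\[
\frac{\MSE(\textnormal{multi})}{\MSE(\textnormal{n-single})}\le\frac1{1+\kappa n/D}+o(1).
\]
This ratio tends to one if and only if $n/D\to0$.
\end{theorem}

Since $c^*\ge\tilde c$, the range \eqref{eq:range} strictly contains the range $c\le\tilde c$ of \cite{source}. In the setting of part $(ii)$, the UFM assigns error $nc$ to both approaches. With $n=D$ tasks, for example, the actual multi-task network has asymptotically at least $28\%$ less training error at the same weight decay.

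\section{Conclusion}

We determined the multi-task comparison in the UFM for all regularization constants, and proved a stronger comparison for two-layer ReLU networks with weight decay. In our setting the UFM gives the correct error when $n=o(D)$. Once $n$ is comparable to $D$, it misses a gain that requires no relation between the tasks.

The network results are asymptotic and concern near-global minimizers on Gaussian data. They suggest a mechanism for the gap observed in \cite{source}, but they do not cover the deeper networks and real datasets used there. When $n$ is proportional to $D$, we obtain the bounds \eqref{eq:sandwich}, and the exact limit remains open.

\begin{thebibliography}{99}\small
\bibitem{source} G. Andriopoulos, S. J. Basnet, J. Guevara, L. Guo, K. Ross. Neural multivariate regression: Qualitative insights from the unconstrained feature model. arXiv:2505.09308, 2025.
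\bibitem{nrc} G. Andriopoulos, Z. Dong, L. Guo, Z. Zhao, K. Ross. The prevalence of neural collapse in neural multivariate regression. NeurIPS, 2024.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
\bibitem{bubeck} S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
\bibitem{cs} W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Comm. Math. Phys., 2017. arXiv:1512.08492.
\bibitem{erba} V. Erba, E. Troiani, L. Zdeborov\'a, F. Krzakala. The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958, 2025.
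\bibitem{fang} C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.
\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
\bibitem{hs} B. Huang, M. Sellke. A constructive proof of the spherical Parisi formula. arXiv preprint, 2023.
\bibitem{jss} D. Jekel, J. S. Sandhu, J. Shi. Potential Hessian ascent: The Sherrington--Kirkpatrick model. SODA, 2025.
\bibitem{mingo} J. Mingo, R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{mixon} D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{ms} A. Montanari, E. Subag. Solving overparametrized systems of random equations. arXiv preprint, 2023.
\bibitem{mu} A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.
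\bibitem{nakhleh} J. Nakhleh, J. Shenouda, R. Nowak. The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696, 2024.
\bibitem{deepnrc} A. Rangamani, A. Unal. Deep neural regression collapse. arXiv:2603.23805, 2026.
\bibitem{shenouda} J. Shenouda, R. Parhi, K. Lee, R. Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. arXiv:2305.16534, 2023.
\bibitem{subag} E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.
\bibitem{sukenik} P. S\'uken\'ik, C. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. NeurIPS, 2025.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zhou} J. Zhou, X. Li, T. Ding, C. You, Q. Qu, Z. Zhu. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features. ICML, 2022.
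\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:closed}}

We first identify the residual with a projection onto a convex set $\cK$. Sections~\ref{sec:rm}--\ref{sec:pyth} bound this projection from above, and Section~\ref{sec:feas} constructs points of $\cK$ for the lower bound. We use Gaussian concentration, the Gaussian Poincar\'e inequality, and the Bernstein, Dudley and Sudakov--Fernique inequalities in their standard forms; see \cite{vershynin} for background.

We write ``w.h.p.'' for ``with probability tending to one'', and $N$ for a standard normal variable. Let $\tilde X$ be $X$ with a row of ones appended. The event
\[
\cG:=\big\{\|\tilde X\|\le2\sqrt M,\ \max_j|x_j|\le2\sqrt D\big\}
\]
holds w.h.p. For $v\in\R^{D+1}$, let $\phi_v:=(\tilde X^Tv)_+\in\R^M$.

\subsection{Reduction to a projection}

Define the closed, convex, symmetric set
\[
\cK:=\big\{R'\in\R^{n\times M}:\ R'\one=0,\ \ |R'\phi_v|\le M\nu|v|\text{ for all }v\big\},
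\]
and let $R$ be the Euclidean projection of $Z$ onto $\cK$. By \eqref{eq:c}, $M\nu=\gamma\sqrt{cMD}$.

\begin{lemma}\label{lem:red}
On $\cG$, every network satisfies
\[
\frac{\|E-R\|_F^2}{2M}\le\cL-\min\cL+2n\nu\Omega_0+\frac{2}{\nu^2d}\Big(\frac{\|Z\|_F^2}{2M}+n\nu\Omega_0\Big)^2 .
\]
\end{lemma}

\begin{proof}
Put $Q_Y(R'):=(\ip{R'}{Y}-\frac12\|R'\|_F^2)/M$, and define $Q_Z$ likewise. By (A3), $|Q_Y-Q_Z|\le n\nu\Omega_0$ on $\cK$.

Consider a network with output matrix $F$, hidden parameters $v_k\in\R^{D+1}$ and output weights $W_k\in\R^n$. Its penalty is at least $\nu\sum_k|W_k||v_k|\ge\ip{R}{F}/M$. Since $F=Y-E$,
\begin{equation}\label{eq:weak}
\cL\ge Q_Y(R)+\|E-R\|_F^2/(2M).
\end{equation}

Let $R_Y$ be the projection of $Y$ onto $\cK$, and let $V:=Q_Y(R_Y)=\max_\cK Q_Y$. Set
\[
\Omega:=\frac{\ip{Y-R_Y}{R_Y}}{M\nu}=\max_{R'\in\cK}\frac{\ip{Y-R_Y}{R'}}{M\nu},
\qquad\text{so that}\quad V=\frac{\|R_Y\|_F^2}{2M}+\nu\Omega .
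\]
By the bipolar theorem, $Y-R_Y$ equals some $b\one^T$ plus $\Omega$ times a convex combination of matrices $u\phi_v^T$ with $|u|=|v|=1$.

Following Maurey's argument \cite{barron}, sample $d$ of these matrices independently and give each the coefficient $\Omega/d$. After balancing the two layers, this is a network with penalty $\nu\Omega$. Its output has mean $Y-R_Y$ and total variance at most $4M\Omega^2/d$. Hence $\min\cL\le V+2V^2/(\nu^2d)$. Finally, $V\le Q_Z(R)+n\nu\Omega_0\le Q_Y(R)+2n\nu\Omega_0$ and $Q_Z(R)\le\|Z\|_F^2/(2M)$. Combining these bounds with \eqref{eq:weak} proves the lemma.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:closed}, the right side is $o(n)+O(n^2M/(dD))=o(n)$. Since $\|R\|_F^2\le\|Z\|_F^2=O(nM)$, it suffices to prove the theorem with $R$ in place of $E$.

The set $\cK$ is invariant under rotations of $\R^n$. We may thus assume that $\Sigma$ is diagonal and that $Z$ has rows $Z_i=\sqrt{\lambda_i}\,G_i$, where $G$ is a standard Gaussian matrix. Setting a row of $R$ to zero keeps it in $\cK$, so the projection inequality gives $\ip{Z_i-R_i}{R_i}\ge0$. Consequently, uniformly in $i$,
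\begin{equation}\label{eq:rows}
t_i:=|R_i|/\sqrt M\le|Z_i|/\sqrt M=\sqrt{\lambda_i}+o(1).
\end{equation}

\subsection{Uniform random matrix estimates}\label{sec:rm}

For $a\in\R^M$, define
\[
A(a):=\sum_ja_j(x_jx_j^T-I_D),\qquad S(a):=A(a)/\sqrt D,\qquad
\cF_T:=\{a:\|a\|_\infty\le T/\sqrt M\}.
\]
Let $\tau:=\tr/D$, and let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Fix a positive Lipschitz function $h$ that is constant on each side of $[-2,2]$ and satisfies $\int h\,d\mathrm{sc}=1$. Put
\[
h_*:=\frac{\max h}{\min h},\qquad e_h:=\int xh(x)\,d\mathrm{sc}(x),\qquad C(a):=\frac{h(S(a))}{\tr h(S(a))}.
\]
By the choice of $h$, we can make $e_h$ arbitrarily close to $2$. The matrix $C(a)$ always belongs to $\mathcal C:=\{C:0\preceq C\preceq(h_*/D)I,\ \tr C=1\}$.

\begin{lemma}\label{lem:rm}
For fixed $T,\delta>0$ there is $\eta>0$ such that the following hold w.h.p.
\begin{itemize}
\item[(a)] $\sum_j(x_j^TCx_j-1)^2\le64h_*D$ for all $C\in\mathcal C$.
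\item[(b)] $\tau(S(b)^2)\le4M\|b\|_\infty^2$ for all $b\in\R^M$.
\item[(c)] $\tr(C(a)S(a))\ge e_h-\delta$ for all $a\in\cF_T$ with $\big||a|-1\big|\le\eta$.
\item[(d)] $\tr\big(A(b)C(a)A(b)C(\bar a)\big)\le|b|^2+\delta$ for all $a,\bar a,b\in\cF_T$ such that $\big||a|-1\big|$, $\big||\bar a|-1\big|$, $|\ip ab|$ and $|\ip{\bar a}b|$ are at most $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: fixed vectors.} Take deterministic $a_1,a_2,a_3\in\cF_T$, and set $S_k:=S(a_k)$ and $V_{kl}:=\sum_ja_{kj}a_{lj}x_jx_j^T$. Bernstein's inequality on a net of the sphere gives, for each fixed $q$,
\[
(\E\|A(a)\|^q)^{1/q}=O(\sqrt D\,|a|+D\|a\|_\infty).
\]
Thus $\|S_k\|$ has bounded moments, and $\|V_{kl}-\ip{a_k}{a_l}I\|\to0$ in every $L^q$.

For a word $P$ in the $S_k$, the Poincar\'e inequality gives $\mathrm{Var}\,\tau(P)=O(D^{-2})$. Gaussian integration by parts in each $x_j$ gives
\[
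\E\,\tau(S_kP)=\sum_{P=P_1S_lP_2}\E\big[\tau(P_1)\tau(P_2V_{kl})+D^{-1}\tau(P_1^TP_2V_{kl})\big].
\]
Up to $o(1)$, this is the recursion that determines the moments of a semicircular family with covariance $\ip{a_k}{a_l}$ \cite{mingo}. So each $\tau(P)$ differs from the corresponding semicircular moment by $o(1)$ in probability, uniformly in the deterministic choice of the $a_k$.

\textbf{Step 2: concentration.} Suppose a function of $X$ is $O(1/D)$-Lipschitz on $\cG$. Extend it to all $X$ with the same Lipschitz constant. The extension deviates from its median by a fixed amount with probability $e^{-\Omega(D^2)}$. Since $M=o(D^2)$, we can control $e^{O(M)}$ such functions simultaneously.

For a unit vector $e$, let $\Lambda(e):=D^{-1/2}\max_{C\in\mathcal C}\tr(CA(e))$. It is $4h_*/D$-Lipschitz in $X$ on $\cG$. Also $\Lambda(e)\le\sqrt{h_*}\,\|A(e)\|_F/D$ and $\E\|A(e)\|_F^2=D^2+D$, so the median of its extension is at most $3\sqrt{h_*}$. Hence w.h.p.\ $\Lambda\le4\sqrt{h_*}$ on a $\frac12$-net of the sphere, and by sublinearity $\Lambda\le8\sqrt{h_*}$ on the whole sphere. As $\tr(CA(e))=\sum_je_j(x_j^TCx_j-1)$, this proves (a).

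Write $\|S\|_\tau:=\tau(S^2)^{1/2}$. For $a\in\cF_T$, the map $X\mapsto S(a)$ is $4T/D$-Lipschitz on $\cG$ for this norm. By Step 1 and concentration, w.h.p.\ $\|S(b)\|_\tau\le2$ at all $2^M$ vertices of the cube $\cF_1$. Convexity and scaling give (b).

\textbf{Step 3: all vectors in $\cF_T$.} Let $\chi$ clip a real number to $[-2T,2T]$, and consider the four statistics
\[
\tau\big(h(S(a))\big),\qquad\tau\big(S(a)h(S(a))\big),\qquad\|S(b)-\chi(S(b))\|_\tau,
\]
\[
\tau\big(\chi(S(b))\,h(S(a))\,\chi(S(b))\,h(S(\bar a))\big).
\]
They are Lipschitz in the three matrices for $\|\cdot\|_\tau$, because a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.

For fixed vectors, Step 1, polynomial approximation and H\"older's inequality show that each statistic is within $o(1)$ of its value for the semicircular family. That value is a continuous function of the Gram matrix of $a,\bar a,b$. Step 2 makes the approximation uniform over a grid in $\cF_T^3$ of mesh $\delta'/\sqrt M$, for any fixed $\delta'>0$. By (b), rounding to the grid changes each matrix by at most $2\delta'$ in $\|\cdot\|_\tau$. The approximation is therefore uniform on $\cF_T^3$.

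If $|a|=|\bar a|=1$ and $b\perp a,\bar a$, the semicircular element of $b$ is free from the other two. The four values are then $1$, $e_h$, $0$ and $|b|^2$. Uniform continuity now gives (c). It also gives (d), whose left side equals
\[
\frac{\tau\big(S(b)h(S(a))S(b)h(S(\bar a))\big)}{\tau(h(S(a)))\,\tau(h(S(\bar a)))}.\qedhere
\]
\end{proof}

\subsection{A random neuron with large mean and nearly full covariance}

The next lemma is the main step. It produces a neuron that is strongly correlated with a prescribed vector and still fluctuates in almost every direction of $\R^M$.

\begin{lemma}\label{lem:ascent}
For each small $\eps>0$ there is $L\ge1$ such that, for each fixed $T$, the following holds w.h.p.\ over $X$. For every unit vector $r\in\cF_T$ there is a random $w\in\R^D$ with $\E|w|^2=1$ such that $\phi:=(X^Tw)_+$ and $\mu:=\E\phi-(2\pi)^{-1/2}\one$ satisfy:
\begin{itemize}
\item[(a)] $|\mu|\le L\sqrt D$ and $\ip r\mu\ge(\gamma-\eps)\sqrt D$;
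\item[(b)] at most $\eps M$ eigenvalues of $\Cov(\phi)$ are smaller than $\xi-\eps$.
\end{itemize}
Expectations here are over $w$ only.
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.} Let
\[
p(t,s):=\E(s+\sqrt{1-t}\,N)_+,\qquad\psi(t,s):=p(t,s)-s/2-(2\pi)^{-1/2}.
\]
Primes denote derivatives in $s$. Both functions are annihilated by $\partial_t+\frac12\partial_s^2$, and $\psi''=p''$ is the density of $N(0,1-t)$. Direct integration gives
\[
\E\psi(t,\sqrt tN)=\E\psi'(t,\sqrt tN)=0,\qquad\E\psi''(t,\sqrt tN)^2=\omega(t)^2 .
\]
Put $\alpha(t):=\E\psi'(t,\sqrt tN)^2$. By It\^o's isometry, $\xi_0:=\int_0^{t_0}\alpha=\E\psi(t_0,\sqrt{t_0}N)^2$, and this tends to $\mathrm{Var}(|N|/2)=\xi$ as $t_0\uparrow1$. Fix $t_0<1$ and $h$ so that
\[
\xi_0>\xi-\eps/2,\qquad\frac{e_h}2\int_0^{t_0}\omega>\gamma-\eps/2 .
\]
With $\mathsf B$ a Brownian motion in $\R^D$, solve on $[0,t_0]$
\[
dw_t=C_t^{1/2}d\mathsf B_t,\quad w_0=0,\quad C_t:=C(a(t)),\quad
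a_j(t):=\frac{r_j\psi''(t,s_j(t))}{\omega(t)},\quad s_j(t):=\ip{x_j}{w_t}.
\]
The coefficients are bounded and Lipschitz in $w_t$, so a solution exists. Moreover, $a(t)\in\cF_{T'}$ for a constant $T'\ge1$. Set $w:=w_{t_0}+\sqrt{(1-t_0)/D}\,\mathsf g$, with $\mathsf g$ an independent standard Gaussian vector. Since $\tr C_t=1$, we have $\E|w|^2=1$.

We work on $\cG$ and on the events of Lemma~\ref{lem:rm} for $T'$, with $\delta$ as small as needed. All estimates below are uniform in $r$ and in the time variables.

\textbf{Step 2: a law of large numbers.} Let $g$ be smooth with bounded first and second derivatives, fix $t\le t_0$, and put $g_u(s):=\E g(s+\sqrt{t-u}\,N)$. It\^o's formula gives
\begin{equation}\label{eq:ito}
g(s_j(t))-\E g(\sqrt tN)=m_j+\Delta_j,
\end{equation}
where
\[
m_j=\int_0^tg_u'(s_j(u))\,\ip{x_j}{dw_u},\qquad
\Delta_j=\frac12\int_0^tg_u''(s_j(u))\,(x_j^TC_ux_j-1)\,du .
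\]
Lemma~\ref{lem:rm}(a), It\^o's isometry and $\|X\|\le2\sqrt M$ imply, for deterministic $q\in\R^M$,
\begin{equation}\label{eq:md}
|\Delta|\le4\|g''\|_\infty\sqrt{h_*D},\qquad
\E\ip qm^2\le4h_*\|g'\|_\infty^2\frac MD|q|^2 .
\end{equation}
In particular, if $\|q\|_\infty=O(1/M)$, then
\begin{equation}\label{eq:lln}
\sum_jq_j\big(g(s_j(t))-\E g(\sqrt tN)\big)\to0\quad\text{in }L^2 .
\end{equation}
Taking $q_j=r_j^2$ and $g=\psi''(t,\cdot)^2$ shows that $|a(t)|^2\to1$ in $L^2$.

\textbf{Step 3: the mean.} Apply \eqref{eq:ito} with $t=t_0$ and $g=\psi(t_0,\cdot)$, and then average over $\mathsf g$. This gives
\begin{equation}\label{eq:dec}
\E[\phi\mid\mathsf B]=(2\pi)^{-1/2}\one+\tfrac12X^Tw_{t_0}+m+\Delta+e,\qquad
|e_j|\le\big||x_j|/\sqrt D-1\big| .
\end{equation}
The sum $\sum_j(|x_j|/\sqrt D-1)^2$ has expectation at most $2M/D=o(D)$ over $X$, so $|e|=o(\sqrt D)$.

Thus $\mu=\E(\Delta+e)$. By \eqref{eq:md}, $|\mu|\le L\sqrt D$ with $L$ depending only on $h$ and $t_0$. Also,
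\[
\ip r\Delta=\frac{\sqrt D}2\int_0^{t_0}\omega(t)\tr\big(C_tS(a(t))\big)\,dt .
\]
The trace is bounded by Lemma~\ref{lem:rm}(a). By Lemma~\ref{lem:rm}(c) and Step 2, its expectation is at least $e_h-o(1)$. This proves (a).

\textbf{Step 4: the covariance of $m$.} Let $K:=\E mm^T$, with $m$ as in \eqref{eq:dec}, and let $\ell_j(t):=\psi'(t,s_j(t))\in[-\frac12,\frac12]$. Then
\[
K_{jk}=\E\int_0^{t_0}\ell_j(t)\ell_k(t)\,x_j^TC_tx_k\,dt .
\]
Lemma~\ref{lem:rm}(a) and \eqref{eq:lln} give $\tr K=M\xi_0+o(M)$.

To compute $\tr K^2$, take an independent copy of the process, marked by bars. For times $t,u$, set $b_j:=\ell_j(t)\bar\ell_j(u)/\sqrt M$ and $\tilde A:=\sum_jb_jx_jx_j^T=A(b)+\ip b\one I$. Then
\begin{equation}\label{eq:K2}
\tr K^2=M\int_0^{t_0}\!\!\int_0^{t_0}\E\,\big\|C_t^{1/2}\tilde A\,\bar C_u^{1/2}\big\|_F^2\,dt\,du .
\end{equation}

The part $\ip b\one I$ of $\tilde A$ is negligible. To see this, use \eqref{eq:ito} with $g=\psi'(t,\cdot)$ to write $\ell(t)=m^{(1)}+\Delta^{(1)}$, and do the same for the copy. Then
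\[
\sqrt M\ip b\one=\ip{\ell(t)}{\bar m^{(1)}}+\ip{m^{(1)}}{\bar\Delta^{(1)}}+\ip{\Delta^{(1)}}{\bar\Delta^{(1)}}.
\]
By independence and \eqref{eq:md}, the three terms have second moments $O(M^2/D)$, $O(M)$ and $O(D^2)$. Since $\tr(C_t\bar C_u)\le h_*/D$,
\[
\E\big[\ip b\one^2\tr(C_t\bar C_u)\big]=O(M/D^2+1/D+D/M)=o(1).
\]

For the part $A(b)$, condition on one process and apply \eqref{eq:lln} to the other. This shows that $\ip{a(t)}b$ and $\ip{\bar a(u)}b$ tend to zero in probability, and that $\E|b|^2=\alpha(t)\alpha(u)+o(1)$. So Lemma~\ref{lem:rm}(d) applies with probability $1-o(1)$. On the remaining event, Lemma~\ref{lem:rm}(b) bounds the same trace by $h_*^2\,\tau(S(b)^2)=O(1)$.

The expectation in \eqref{eq:K2} is therefore at most $\alpha(t)\alpha(u)+o(1)$, and $\tr K^2\le M\xi_0^2+o(M)$. Together with the value of $\tr K$, this yields
\[
\|K-\xi_0I\|_F^2=o(M).
\]

\textbf{Step 5: counting eigenvalues.} Fix $\eps'>0$. The matrix $\E(\Delta+e)(\Delta+e)^T$ has trace $O(D)=o(M)$, and $X$ has rank at most $D$. Hence there is a subspace of codimension $o(M)$ whose unit vectors $q$ satisfy
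\[
Xq=0,\qquad q^TKq\ge\xi_0-\eps',\qquad\E\ip q{\Delta+e}^2\le\eps' .
\]
Taking a conditional expectation cannot increase variance. By \eqref{eq:dec}, the standard deviation of $\ip q\phi$ is thus at least $\sqrt{\xi_0-\eps'}-\sqrt{\eps'}$. For small $\eps'$, the min-max principle gives (b).
\end{proof}

\subsection{The constraint on the residual}\label{sec:pyth}

\begin{lemma}\label{lem:pyth}
With $t_i$ as in \eqref{eq:rows}, for every fixed $\eps>0$ we have w.h.p.
\begin{equation}\label{eq:pyth}
\max_it_i^2+\frac\kappa D\sum_it_i^2\le c+\eps\Big(1+\frac nD\Big).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove this with $O(\eps)$ in place of $\eps$, where the constant depends only on $B$. Take $L$ from Lemma~\ref{lem:ascent}, let $\delta:=\eps/L$, and condition on $X$.

Projection onto a symmetric convex set is odd and $1$-Lipschitz. Hence $R$ is an odd, $\sqrt B$-Lipschitz function of $G$. Every unit linear functional of $R$ therefore has mean zero, variance at most $B$, and tails bounded by $2e^{-s^2/(2B)}$.

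It follows that, for a large constant $T\ge1$, each row satisfies $\E\,\mathrm{dist}(R_i,[-T,T]^M)\le\delta\sqrt M$. By concentration and a union bound over $i$, w.h.p.\ every $R_i/\sqrt M$ lies within $3\delta$ of the grid
\[
\Gamma:=M^{-1/2}\big(\delta\mathbb Z\cap[-T,T]\big)^M,
\]
which has $e^{O(M)}$ points. For each $q\in\Gamma$, apply Lemma~\ref{lem:ascent} with $r=q/|q|\in\cF_{T/\delta}$ if $|q|\ge\delta$, and with $r=\one/\sqrt M$ otherwise. Let $P_q$ project onto the eigenvectors of the resulting $\Cov(\phi)$ with eigenvalue below $\xi-\eps$.

The projection $P_q$ has rank at most $\eps M$ and does not depend on $G$. So $\E\|RP_q\|_F^2\le B\eps nM$, and concentration gives
\[
\mathbb P\big(\|RP_q\|_F^2>4B\eps nM\big)\le e^{-\eps nM/2}.
\]
If $n\ge\sqrt D$, then w.h.p.\ $\|RP_q\|_F^2\le4B\eps nM$ for all $q\in\Gamma$.

Now fix $R$. Choose $i$ maximizing $t_i$, and choose $q\in\Gamma$ within $3\delta$ of $R_i/\sqrt M$. Average the constraint $|R\phi|^2\le M^2\nu^2|w|^2$ over the neuron associated with $q$. Since $R\one=0$,
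\begin{equation}\label{eq:avg}
c\gamma^2MD\ge\E_w|R\phi|^2=|R\mu|^2+\tr\big(R\Cov(\phi)R^T\big).
\end{equation}
If $|q|\ge\delta$, Lemma~\ref{lem:ascent}(a) gives
\[
\ip{R_i}\mu\ge\big((\gamma-\eps)(t_i-3\delta)-3\delta L\big)\sqrt{MD}.
\]
Otherwise $t_i\le4\delta$. Since $t_i$ is bounded by \eqref{eq:rows}, in both cases $|R\mu|^2\ge(\gamma^2t_i^2-O(\eps))MD$.

If $n\ge\sqrt D$, the trace in \eqref{eq:avg} is at least $(\xi-\eps)(\|R\|_F^2-4B\eps nM)$, and dividing by $\gamma^2MD$ proves the claim. If $n<\sqrt D$, we discard the trace, since the second term on the left of \eqref{eq:pyth} is then $o(1)$.
\end{proof}

\subsection{Feasible residuals}\label{sec:feas}

We use the following form of \cite[Theorem 1]{cs}. Let $k(q)=\sum_{p\ge2}k_pq^p$ be a polynomial with nonnegative coefficients. Let $\mathsf H$ be the centered Gaussian process on the unit sphere of $\R^D$ with covariance $k(\ip w{\bar w})$. Then
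\begin{equation}\label{eq:cs}
\lim_{D\to\infty}\frac{\E\max\mathsf H}{\sqrt D}\le\frac12\int_0^1\Big(k''\varphi+\frac1\varphi\Big)
\end{equation}
for every positive, continuous, nonincreasing, concave function $\varphi$ on $[0,1]$. In the notation of \cite{cs}, $\varphi(q)=L-\int_0^q\alpha$.

Let $\Pi$ project $\R^M$ onto the kernel of $\tilde X$.

\begin{lemma}\label{lem:feas}
Let $\vartheta\in\R^n$ be deterministic, with $\|\vartheta\|_\infty+\sqrt{\kappa/D}\,|\vartheta|\le\sqrt c$. For fixed $\eps\in(0,1)$, w.h.p.
\[
R^\circ:=(1-\eps)\,\mathrm{diag}(\vartheta)\,G\,\Pi\in\cK .
\]
\end{lemma}

\begin{proof}
For a set $\mathcal V$, write $\mathrm{rad}(\mathcal V):=\sup_{y\in\mathcal V}|y|$ and $\mathrm{wid}(\mathcal V):=\E\sup_{y\in\mathcal V}\ip{\mathsf g}y$, with $\mathsf g$ standard Gaussian. We first show that $\mathcal V:=\{\Pi\phi_v/\sqrt M:|v|=1\}$ satisfies
\begin{equation}\label{eq:width}
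\mathrm{rad}(\mathcal V)\le\sqrt\xi+o(1),\qquad\mathrm{wid}(\mathcal V)\le(\gamma+o(1))\sqrt D .
\end{equation}
Let $\zeta_v$ be the function $x\mapsto\ip v{(x,1)}_+$ minus its Gaussian $L^2$ projection onto the affine functions. Let $\hat\zeta_v:=(\zeta_v(x_j))_j/\sqrt M$. Then $\Pi\phi_v/\sqrt M=\Pi\hat\zeta_v$. A projection increases neither radius nor width, so it suffices to prove \eqref{eq:width} for the set $\{\hat\zeta_v\}$.

\textbf{Step 1: the population process.} Write $v=(\varrho w,\beta)$, where $|w|=1$, $\varrho\ge0$ and $\varrho^2+\beta^2=1$. Fix $(\varrho,\beta)$. If $\varrho=0$, then $\zeta_v=0$. Otherwise, the Hermite expansion gives $\E\zeta_v\zeta_{\bar v}=k(\ip w{\bar w})$, where $k(q)=\sum_{p\ge2}k_pq^p$ and $k_p\ge0$.

Differentiating twice in the correlation $q\in[0,1)$ gives $\varrho^2$ times the bivariate normal density at $(-\beta/\varrho,-\beta/\varrho)$. That is,
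\[
k''(q)=\varrho^2\,\omega(q)^2\exp\Big(-\frac{\beta^2}{\varrho^2(1+q)}\Big)\le\omega(q)^2 .
\]
Hence $k(1)\le\int_0^1(1-q)\omega(q)^2dq=\xi$ and $\sum_ppk_p<\infty$.

Split the Gaussian process with covariance $k$ into the degrees at most $p_0$ and the rest. For the first part, apply \eqref{eq:cs} with the concave function $\varphi=1/\omega+\delta$ and let $\delta\downarrow0$. This bounds its expected maximum by $(\gamma+o(1))\sqrt D$. For the rest, Sudakov--Fernique and $1-q^p\le p(1-q)$ give the bound $(D\sum_{p>p_0}pk_p)^{1/2}$. Letting $p_0\to\infty$, the whole process has expected maximum at most $(\gamma+o(1))\sqrt D$.

\textbf{Step 2: the sample.} The coefficient vector of the affine projection is $1$-Lipschitz in $v$, by Bessel's inequality. So $v\mapsto\hat\zeta_v$ is $4$-Lipschitz on $\cG$. Take the product of a $\delta$-net for $(\varrho,\beta)$ and a $\delta$-net for $w$. It has $e^{O(D)}$ points. Restricting to it changes the radius by $O(\delta)$ and, by Dudley's inequality, the width by $O(\delta\sqrt{D\log(1/\delta)})$.

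Since $D=o(M)$, Bernstein's inequality gives $\ip{\hat\zeta_v}{\hat\zeta_{\bar v}}=\E\zeta_v\zeta_{\bar v}+o(1)$ uniformly on the net. Add independent Gaussian noise of variance $o(1)$ to the population process at each net point, so that its increments dominate those of the sample process. The noise changes the expected maximum by $o(\sqrt D)$. By concentration, maximizing over the finitely many $(\varrho,\beta)$ costs $O(1)$. Sudakov--Fernique and Step 1 now give \eqref{eq:width}, after letting $\delta\downarrow0$.

\textbf{Step 3: all tasks together.} We use the Chevet--Gordon comparison \cite{gordon} in the form
\begin{equation}\label{eq:chevet}
\E\sup_{u\in\mathcal U,\,y\in\mathcal V}u^TGy\le
\mathrm{rad}(\mathcal U)\,\mathrm{wid}(\mathcal V)+\mathrm{wid}(\mathcal U)\,\mathrm{rad}(\mathcal V)+2\,\mathrm{rad}(\mathcal U)\,\mathrm{rad}(\mathcal V).
\end{equation}
To verify it, scale both radii to one and append a nonnegative coordinate that makes every vector a unit vector. This does not decrease the left side, and it increases each width by at most one. For unit vectors, $\|uy^T-\bar u\bar y^T\|_F^2\le|u-\bar u|^2+|y-\bar y|^2$, so Sudakov--Fernique applies.

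Take $\mathcal U=\{\mathrm{diag}(\vartheta)u:|u|=1\}$, which has radius $\|\vartheta\|_\infty$ and width at most $|\vartheta|$. By \eqref{eq:width}, \eqref{eq:chevet} and concentration in $G$, w.h.p.
\[
\sup_{|v|=1}|R^\circ\phi_v|\le(1-\eps+o(1))\,\gamma\sqrt{MD}\,\big(\|\vartheta\|_\infty+\sqrt{\kappa/D}\,|\vartheta|\big)\le M\nu .
\]
Also $R^\circ\one=0$, so $R^\circ\in\cK$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
By Lemma~\ref{lem:red}, $\MSE=\sum_it_i^2+o(n)$.

\textbf{Upper bound in $(i)$.} If $\max_it_i^2\le\hat c+\eps$, then \eqref{eq:rows} gives $\sum_it_i^2\le\Psi(\hat c)+\eps n+o(n)$. Otherwise, \eqref{eq:pyth} and \eqref{eq:chat} give
\[
\sum_it_i^2\le\frac D\kappa(c-\hat c)+\frac{\eps n}\kappa=\Psi(\hat c)+\frac{\eps n}\kappa .
\]
As $\eps$ is arbitrary, the bound follows.

\textbf{Lower bound in $(i)$.} We have $\E\|G(I-\Pi)\|_F^2\le n(D+1)=o(nM)$. So whenever $0\le\vartheta_i\le\sqrt{\lambda_i}$, w.h.p.
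\begin{equation}\label{eq:close}
\|R^\circ-\mathrm{diag}(\vartheta)G\|_F=O(\eps\sqrt{nM}).
\end{equation}
Apply Lemma~\ref{lem:feas} with $\vartheta_i=s\sqrt{\lambda_i}$, where $s\ge0$ and $s^2$ is the minimum appearing in \eqref{eq:sandwich}. Since $R$ is the point of $\cK$ nearest to $Z$,
\[
\|R\|_F\ge\|Z\|_F-\|Z-R^\circ\|_F\ge s\|Z\|_F-O(\eps\sqrt{nM}).
\]
Finally, $\|Z\|_F^2/M=\tr\Sigma+o(n)$.

\textbf{Case $n/D\to\infty$.} The main term of the lower bound is $(1-o(1))\min\{\tr\Sigma,cD/\kappa\}$. By \eqref{eq:chat}, $\Psi(\hat c)\le\min\{\tr\Sigma,cD/\kappa\}$. The two bounds therefore agree up to $o(n)$.

\textbf{Case $n/D\to0$.} Apply Lemma~\ref{lem:feas} with $\vartheta_i=\min\{\sqrt{\lambda_i},\sqrt c\}/(1+\sqrt{\kappa n/D})$. By \eqref{eq:close}, w.h.p.
\[
\|Z-R^\circ\|_F^2/M\le\sum_i(\sqrt{\lambda_i}-\sqrt c)_+^2+O(\eps n).
\]
Lemma~\ref{lem:pyth} gives $\max_it_i\le\sqrt c+o(1)$, and hence
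\[
\|Z-R\|_F^2/M\ge\sum_i(\sqrt{\lambda_i}-\sqrt c)_+^2-o(n).
\]
The projection inequality now yields
\[
\|R-R^\circ\|_F^2\le\|Z-R^\circ\|_F^2-\|Z-R\|_F^2=O(\eps nM).
\]
Together with \eqref{eq:close}, this proves $(iii)$, and so $\MSE=\Psi(c)+o(n)$. Since $0\le\Psi(c)-\Psi(\hat c)\le n(c-\hat c)=O(n^2/D)=o(n)$, part $(ii)$ follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:ufm} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:ufm}]
Let $\pi_i$ be the spectral measure of $\Sigma$ at the coordinate vector $e_i$. Its mean is $\sigma_i^2$. The multi-task error on task $i$ is
\[
e_i^T\min\{\Sigma,c\}\,e_i=\int\min\{x,c\}\,d\pi_i(x)\le\min\{\sigma_i^2,c\},
\]
which proves $(ii)$.

Equality holds exactly when $\pi_i$ is supported in $[c,\infty)$ or in $[0,c]$. If $\pi_i$ is of the first kind and $\pi_j$ of the second, with $i\ne j$, then $(\Sigma-cI)e_j$ lies in the span of the eigenvectors with eigenvalue below $c$. It is therefore orthogonal to $e_i$, and $\Sigma_{ij}=0$. Equality for all tasks thus gives the block form in $(iii)$. The converse is immediate.

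For $(i)$, write
\[
\Psi(c)=\min_{0\le k\le n}\Big(kc+\sum_{i>k}\lambda_i\Big).
\]
The term $k=0$ equals $\tr\Sigma>\Ps(\tilde c)$. Each other term increases strictly in $c$ and crosses $\Ps(\tilde c)$ at the $k$-th value in the definition of $c^*$. This proves the statement about signs. Part $(ii)$ then gives $c^*\ge\tilde c$, and the definition gives $c^*\le\Ps(\tilde c)\le n\tilde c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In the original task coordinates, let $R^{(i)}$ be the projection of the $i$-th row of $Z$ onto the single-output version of $\cK$ with constant $\tilde c$. Appendix A with $n=1$ gives
\[
|R^{(i)}|^2/M-\min\{\sigma_i^2,\tilde c\}\to0
\]
in probability, along any sequence of indices $i$. Since $|R^{(i)}|\le|Z_i|$, these variables are uniformly integrable. The convergence therefore holds in $L^1$, uniformly in $i$. Summing over $i$, and summing the bounds of Lemma~\ref{lem:red} for the $n$ networks, gives $\MSE(\text{n-single})=\Ps(\tilde c)+o(n)$.

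The inequality in $(i)$ and its equality cases now follow from Theorem~\ref{thm:closed}. By Theorem~\ref{thm:ufm}, $\Psi(\hat c)\le\Ps(\tilde c)$ if and only if $\hat c\le c^*$. If $c^*=\infty$, both this condition and \eqref{eq:range} always hold. Otherwise $\Psi(c^*)=\Ps(\tilde c)$, and applying the strictly increasing map $x\mapsto x+\kappa\Psi(x)/D$ turns $\hat c\le c^*$ into \eqref{eq:range}.

In $(ii)$, we have $\Ps(\tilde c)=nc$ and $\Psi(\hat c)=n\hat c$ with $\hat c=c/(1+\kappa n/D)$. Since $c\ge1/B$, the bound on the ratio follows. If $n/D\to0$, the equality case of $(i)$ shows that the ratio tends to one. If not, the bound keeps the ratio away from one along a subsequence.
\end{proof}

\end{document}
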